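\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\T}{\top}
\newcommand{\Span}{\operatorname{Span}}
\newcommand{\ee}{\mathrm{e}}

\title{A Short Proof of Domain Generalization via\\
Invariant-Feature Subspace Recovery}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In domain generalization, a predictor learned from a few environments must keep working when the environment changes. For the linear Gaussian model of \citet{rosenfeld}, \citet{wang22} proved that two spectral algorithms return the optimal invariant predictor: ISR-Mean with $d_s+1$ environments, where $d_s$ is the number of spurious features, and ISR-Cov with two. Their argument tracks the ranks of several matrices and then imports a pseudo-inverse formula for optimal classifiers. In this paper, we prove both theorems in full by one short argument that needs neither step. A sum of squares shows that the algorithms retain exactly the linear functions of the invariant features, and a one-variable derivative shows which predictor is then fitted. No result from the domain generalization literature is invoked. For ISR-Mean, the proof works under a condition on the means that is weaker than the original one and is also necessary.
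\end{abstract}

\section{Introduction}\label{sec:intro}

Domain generalization is the problem of predicting well in environments that supplied no training data \citep{blanchard}. A common strategy is to rely only on \emph{invariant features}, whose relation to the label is the same everywhere, and to discard \emph{spurious features}, whose relation to the label changes. Invariant Risk Minimization (IRM) \citep{irm} pursues this strategy through a non-convex objective. In a linear Gaussian model with $d_s$ spurious features, \citet{rosenfeld} showed that IRM needs more than $d_s$ training environments.

\citet{wang22} introduced Invariant-feature Subspace Recovery (ISR) for the same model. Their two algorithms build a symmetric matrix $S$ from class-conditional means (ISR-Mean) or covariances (ISR-Cov), project the data onto the null eigenvectors of $S$, and fit a logistic classifier by empirical risk minimization (ERM). Their main result is a pair of parallel theorems, each with three conclusions: a) $S$ has one zero eigenvalue per invariant feature, b) the null eigenvectors recover the invariant-feature subspace, and c) ERM returns the optimal invariant predictor.

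In this work, we give a simpler proof of all three conclusions for both algorithms. Write the input as $x=Az_c+Bz_e$, with $z_c$ invariant and $z_e$ spurious. For either algorithm, $v^\T Sv$ is a nonzero multiple of a sum of squares, and this gives
\[
 Sv=0 \quad\Longleftrightarrow\quad v^\T B=0 .
\]
The right side says that $v^\T x$ does not involve $z_e$. Conclusions a) and b) follow at once. It also follows that ERM searches over exactly the affine functions of $z_c$. One of these functions minimizes the integrand of the risk at every point, which gives c). In particular, we never compute the mean or covariance of the projected data, or the weights that ERM assigns to them.

The complete proof is in Appendix~\ref{app:proof}. Its ingredients are classical, and the algorithms and theorems are those of \citet{wang22}. Our contribution is the shorter, self-contained route.

\section{Related Work}\label{sec:related}

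\textbf{Invariant-Feature Subspace Recovery.}
The closest work is Appendix~A of \citet{wang22}, with which we compare step by step in Section~\ref{sec:compare}. The expressions for $S$ from which we start already appear there. \citet{wang23} restate the two theorems and extend the method to multi-class classification and regression. Concurrently with \citet{wang22}, \citet[Appendix~C]{chen} gave a two-environment algorithm similar to ISR-Cov. They observe that a difference of covariances reveals the column space of $B$, and that projecting this space away removes the spurious signal. Our proof uses the same geometric idea. Their algorithm does not cover ISR-Mean, and it goes on to compute the projected mean and covariance.

\textbf{Invariant Predictors.}
The data model and the formula for the optimal invariant predictor are due to \citet{rosenfeld}, who also note that the log-odds given $z_c$ are affine. Our spanning condition on the means is equivalent to a full-rank condition that \citet{zhou} use for identifiability in a related regression model.

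\textbf{Classical Tools.}
We reuse three standard arguments and write each one out. The first is the sum-of-squares proof that $GG^\T$ and $G^\T$ have the same kernel \citep{horn}. The second is the log-odds computation of linear discriminant analysis \citep[Chapter~4]{esl}. The third is the minimization of a classification loss separately at each input \citep{friedman,bartlett}.

\section{Problem Setup}\label{sec:setup}

\textbf{Notations}\quad
Inputs are $x\in\bR^d$, labels are $y\in\{\pm1\}$, and training environments are indexed by $e\in[E]=\{1,\dots,E\}$. There are $d_c\ge1$ invariant and $d_s\ge1$ spurious features, with $d=d_c+d_s$. We write $\mathbf{\hat 1},\dots,\mathbf{\hat d}$ for the standard unit row vectors of length $d$.

\textbf{Data Model}\quad
In every environment, $y=1$ with probability $\eta\in(0,1)$. Given $y$, environment $e$ draws two independent latent vectors and mixes them linearly:
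\begin{align}\label{eq:model}
 z_c\sim\mathcal N(y\mu_c,\sigma_c^2I_{d_c}),\qquad
 z_e\sim\mathcal N(y\mu_e,\sigma_e^2I_{d_s}),\qquad
 x=Az_c+Bz_e .
\end{align}
Here $\sigma_c,\sigma_e>0$, and only $\mu_e$ and $\sigma_e$ depend on $e$. The positive class of environment $e$ therefore has mean and covariance
\begin{align}\label{eq:moments}
 \bar x_e=A\mu_c+B\mu_e,\qquad
 \Sigma_e=\sigma_c^2AA^\T+\sigma_e^2BB^\T .
\end{align}
Let $\bar\mu=\frac1E\sum_e\mu_e$. Each theorem uses two of the following assumptions.

\begin{assumption}\label{as:mean}
The vectors $\mu_e-\bar\mu$, $e\in[E]$, span $\bR^{d_s}$.
\end{assumption}
\begin{assumption}\label{as:cov}
The values $\sigma_1,\dots,\sigma_E$ are not all equal.
\end{assumption}
\begin{assumption}\label{as:R}
The matrix $R=[A,B]\in\bR^{d\times d}$ is invertible.
\end{assumption}

Assumptions~\ref{as:cov} and~\ref{as:R} are those of \citet{wang22}. In place of Assumption~\ref{as:mean}, they require that $E>d_s$ and that the $\mu_e$ be affinely independent. Their hypothesis implies ours. Under it, the $E-1\ge d_s$ vectors $\mu_e-\mu_1=(\mu_e-\bar\mu)-(\mu_1-\bar\mu)$, $e\ge2$, are linearly independent in $\bR^{d_s}$, and so they span it. Read literally, their hypothesis also forces $E=d_s+1$, whereas Assumption~\ref{as:mean} allows every $E>d_s$.

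\textbf{Optimal Invariant Predictors}\quad
By Assumption~\ref{as:R}, $z_c$ is a function of $x$, namely the first $d_c$ coordinates of $R^{-1}x$. The target of learning is
\begin{align}\label{eq:target}
 h^*(x)=g^*(z_c),\qquad
 g^*(z)\coloneqq\frac{2\mu_c^\T z}{\sigma_c^2}+\log\frac{\eta}{1-\eta}.
\end{align}
We use \eqref{eq:target} only as a definition. That $h^*$ is the unique optimum among affine functions of $z_c$ is part of what we prove.

\textbf{Infinite-Sample Setting}\quad
As in \citet{wang22}, each environment supplies infinitely many samples, meaning that sample averages are replaced by expectations. The algorithms thus see the moments \eqref{eq:moments} exactly, and ERM minimizes the logistic risk
\begin{align}\label{eq:risk}
 \mathcal R(f)=\frac1E\sum_{e=1}^E
 \mathbb E_e\Big[\log\big(1+\ee^{-yf(x)}\big)\Big],
\end{align}
where $\mathbb E_e$ is the expectation in environment $e$.

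\section{Invariant-Feature Subspace Recovery}\label{sec:isr}

We now recall the two algorithms and state their guarantees. They differ only in the first of four steps.
\begin{itemize}
\item[\textbf{I.}] Form a symmetric matrix $S\in\bR^{d\times d}$ from the moments \eqref{eq:moments}.
\item[\textbf{II.}] Take any orthonormal eigenbasis $P_1,\dots,P_d$ of $S$, ordered so that the eigenvalues satisfy $|\lambda_1|\le\dots\le|\lambda_d|$.
\item[\textbf{III.}] Set $P'=[P_1,\dots,P_{d_c}]^\T\in\bR^{d_c\times d}$.
\item[\textbf{IV.}] Minimize $\mathcal R(f)$ over $f(x)=w^\T P'x+b$, with $w\in\bR^{d_c}$ and $b\in\bR$.
\end{itemize}

\subsection{ISR-Mean}\label{sec:mean}

ISR-Mean runs principal component analysis on $\bar x_1,\dots,\bar x_E$. Let $\tilde x$ be their average. By \eqref{eq:moments}, the matrix to be decomposed is
\begin{align}\label{eq:Smean}
 S=\frac1E\sum_{e=1}^E(\bar x_e-\tilde x)(\bar x_e-\tilde x)^\T,
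 \qquad\text{where}\quad \bar x_e-\tilde x=B(\mu_e-\bar\mu).
\end{align}
This matrix is positive semidefinite, so the order in Step~II is the usual ascending order. The following statement contains the ISR-Mean theorem of \citet{wang22}.

\begin{theorem}[ISR-Mean]\label{thm:mean}
Let Assumptions~\ref{as:mean} and~\ref{as:R} hold, and let $S$ be given by \eqref{eq:Smean}. Then:
\begin{itemize}
\item[a)] $\lambda_i=0$ for $1\le i\le d_c$, and $\lambda_i>0$ for $d_c<i\le d$;
\item[b)] $\Span\{P_1^\T R,\dots,P_{d_c}^\T R\}=\Span\{\mathbf{\hat 1},\dots,\mathbf{\hat d_c}\}$;
\item[c)] Step~IV has a unique minimizer $(w,b)$, and the resulting predictor satisfies $f(x)=h^*(x)$ for every $x\in\bR^d$.
\end{itemize}
\end{theorem}

\subsection{ISR-Cov}\label{sec:cov}

ISR-Cov picks any two environments with $\Sigma_{e_1}\ne\Sigma_{e_2}$ and decomposes
\begin{align}\label{eq:Scov}
 S=\Sigma_{e_1}-\Sigma_{e_2}=(\sigma_{e_1}^2-\sigma_{e_2}^2)BB^\T .
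\end{align}
Since $B\ne0$, these are the pairs with $\sigma_{e_1}\ne\sigma_{e_2}$, and Assumption~\ref{as:cov} provides one. The following statement is the ISR-Cov theorem of \citet{wang22}.

\begin{theorem}[ISR-Cov]\label{thm:cov}
Let $E\ge2$, let Assumptions~\ref{as:cov} and~\ref{as:R} hold, and let $S$ be given by \eqref{eq:Scov}. Then $\lambda_i=0$ for $1\le i\le d_c$, $\lambda_i\ne0$ for $d_c<i\le d$, and conclusions b) and c) of Theorem~\ref{thm:mean} hold.
\end{theorem}

Appendix~\ref{app:proof} proves the two theorems together.

\textbf{Geometric Interpretation}\quad
Both algorithms find the orthogonal complement of the column space of $B$, which need not be the column space of $A$. For example, take $A=(1,0)^\T$ and $B=(1,1)^\T$, so that $x=(z_c+z_e,\,z_e)^\T$. The recovered direction is $v=(1,-1)^\T$, and $v^\T x=z_c$. Projecting onto $A$ would give $z_c+z_e$ instead. It is therefore easiest to regard an eigenvector $v$ as the function $x\mapsto v^\T x$ and to ask which latent variables this function involves.

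\subsection{Comparison with the Original Proof}\label{sec:compare}

\textbf{Recovering the Subspace}\quad
\citet{wang22} determine in turn the ranks of the matrix of latent means, its centered version, the Gram matrix of the latter, and $S$. The last of these uses a zero-padded block factorization. They then match $S$ with its eigendecomposition, associate the nonzero eigenvalues with the spurious features, and pass to the remaining eigenvectors. That passage is stated without a calculation, although $R$ need not preserve orthogonal complements. Here the implications \eqref{eq:cycle} identify the kernel directly, and the single bijection $v\mapsto v^\T R$ gives both the eigenvalue count and the span identity.

\textbf{Fitting the Classifier}\quad
For conclusion c), they cite the optimality of $h^*$ and Lemma~F.2 of \citet{rosenfeld}. That lemma concerns an arbitrary linear function of the latent features, with class means $\pm m$ and class covariance $\Sigma$, and gives its optimal coefficient as $2\Sigma^+m$, where $\Sigma^+$ is the pseudo-inverse. Here the density ratio \eqref{eq:ratio} and the derivative \eqref{eq:deriv} replace both citations. They settle existence, uniqueness, the weights and the bias together.

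\section{Conclusion}

We have derived the guarantees of ISR-Mean and ISR-Cov from one elementary argument. For both algorithms, the kernel of the moment matrix consists of the linear functions that ignore the spurious features. The log-odds given the invariant features thus lie in the class over which ERM searches, and they minimize the risk point by point. Like the original theorems, these results concern the infinite-sample setting.

\newpage
\appendix

\section{Proof}\label{app:proof}

\subsection{Proof of Theorems~\ref{thm:mean} and~\ref{thm:cov}}

\begin{proof}
\textbf{The subspace.}
By \eqref{eq:Smean} and \eqref{eq:Scov}, both matrices have the form
\begin{align}\label{eq:form}
 S=\kappa\sum_j(Bu_j)(Bu_j)^\T,
 \qquad \kappa\ne0,\qquad \Span\{u_j\}=\bR^{d_s}.
\end{align}
For ISR-Mean, take $\kappa=1/E$ and $u_j=\mu_j-\bar\mu$. For ISR-Cov, take $\kappa=\sigma_{e_1}^2-\sigma_{e_2}^2$ and let the $u_j$ be the standard basis. Since $v^\T Sv=\kappa\sum_j(v^\T Bu_j)^2$, every $v\in\bR^d$ satisfies
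\begin{align}\label{eq:cycle}
 Sv=0
 \ \Longrightarrow\ v^\T Bu_j=0\ \text{ for all } j
 \ \Longrightarrow\ v^\T B=0
 \ \Longrightarrow\ Sv=0 .
\end{align}
Hence the linear bijection $v\mapsto v^\T R=(v^\T A,\,v^\T B)$ maps $\ker S$ onto the row vectors whose last $d_s$ entries vanish, that is, onto $\Span\{\mathbf{\hat 1},\dots,\mathbf{\hat d_c}\}$. So $\dim\ker S=d_c$, the zero eigenvalues are exactly $\lambda_1,\dots,\lambda_{d_c}$, and $P_1,\dots,P_{d_c}$ is a basis of $\ker S$. For ISR-Mean, the other eigenvalues are positive because $\kappa>0$. This proves the eigenvalue claims and b).

\medskip\noindent\textbf{The classifier.}
By b), $P'R=[Q,0]$ with $Q\in\bR^{d_c\times d_c}$ invertible. Thus
\[
 f(x)=w^\T P'x+b=g(z_c),\qquad g(z)\coloneqq w^\T Qz+b,
\]
and each affine function $g$ on $\bR^{d_c}$ comes from exactly one pair $(w,b)$.

Let $p_\pm(z)>0$ be the joint density of $(z_c,y)$ at $(z,\pm1)$. It is the same in all environments, and
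\begin{align}\label{eq:ratio}
 \frac{p_+(z)}{p_-(z)}
 =\frac{\eta}{1-\eta}\exp\!\left(\frac{\|z+\mu_c\|^2-\|z-\mu_c\|^2}{2\sigma_c^2}\right)
 =\ee^{g^*(z)} .
\end{align}
The risk \eqref{eq:risk} is therefore
\[
 \mathcal R(f)=\int_{\bR^{d_c}}
 \Big[\ee^{g^*(z)}\log\big(1+\ee^{-g(z)}\big)+\log\big(1+\ee^{g(z)}\big)\Big]\,p_-(z)\,dz .
\]
Fix $z$ and view the bracket as a function of $t=g(z)$. Its derivative is
\begin{align}\label{eq:deriv}
 \frac{\ee^{t}-\ee^{g^*(z)}}{1+\ee^{t}},
\end{align}
which has the sign of $t-g^*(z)$. So $t=g^*(z)$ is the unique minimizer of the bracket. The affine function $g^*$ thus minimizes the risk, and in particular $\mathcal R(h^*)\le\mathcal R(0)=\log2<\infty$. Any other affine $g$ differs from $g^*$ on a nonempty open set, and so has strictly larger risk. This proves c).
\end{proof}

\subsection{Remarks on the Assumptions}

The following remarks are not needed for the proof above.

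\textbf{Necessity}\quad
Suppose that the vectors $\mu_e-\bar\mu$ span only a proper subspace $U\subset\bR^{d_s}$. The range of the matrix \eqref{eq:Smean} then lies in $BU$, so its kernel has dimension greater than $d_c$, and conclusion a) fails. Given Assumption~\ref{as:R}, Assumption~\ref{as:mean} is therefore necessary and sufficient for the conclusions of Theorem~\ref{thm:mean} to hold together. Likewise, if Assumption~\ref{as:cov} fails, every covariance difference is zero and ISR-Cov has no pair to select.

\textbf{Non-Gaussian Spurious Features}\quad
The law of $z_e$ enters the proof only through \eqref{eq:moments}. Theorem~\ref{thm:mean} thus holds for arbitrary spurious features with $\mathbb E_e[z_e\mid y=1]=\mu_e$, even if they depend on $z_c$. Theorem~\ref{thm:cov} holds whenever, given $y=1$, they have covariance $\sigma_e^2I_{d_s}$ and are uncorrelated with $z_c$.

\end{document}
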